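# Distilling low-logit-rank distributions from chosen prefixes is nonuniformly equivalent to passive learning from soft labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary length-$T$ distributions with logit rank at most $d$ and logits bounded by $T$ can be learned in time polynomial in $T$ and $d$ by a learner that both chooses prefixes and reads logits. We determine what either ability is worth alone. For polynomial-time learners with polynomial advice, learnability of the whole class is equivalent under three forms of access: chosen-prefix next-bit samples, teacher-generated text annotated with logits, and such text annotated only with probabilities. Annotations have inverse-polynomial additive error. The equivalence uses no cryptographic assumption, and any fixed total-variation error below one can be amplified to arbitrary accuracy.

The main reduction builds a teacher that writes out a whole computation and checks each step of it. Because no long computation is hidden, the reduction also applies to diagonal recurrences with position-dependent gates. A polynomial-time chosen-prefix learner for gates in $\{0,1\}$ would learn decision trees from uniform random examples in nonuniform polynomial time. For gates in $[0,1]$, no uniform polynomial-time chosen-prefix learner exists if learning with errors is hard at every polynomial modulus-to-noise ratio.

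**Keywords:** distribution learning, distillation, conditional sampling, logit rank, soft labels, state space models.

## 1 Introduction

A distillation procedure can ask two different things of a teacher. It can control the prefix that the teacher continues, and it can request the logits behind the next token. A passive procedure asks for neither. It reads the teacher's own text and trains on next-token probabilities, or *soft labels* (Hinton et al., 2015). At limited precision these say little about the logit of a rare token. In every case the aim is a student close to the teacher in total variation (TV).

Golowich, Liu, and Shetty (GLS) found that language models have approximately low logit rank, and gave a polynomial-time learner that uses both control and logits (Golowich et al., 2025, 2026). Mausberg (2026) studied control alone, with one sampled bit returned at each chosen prefix. That work proves polynomial learnability at fixed rank. At growing rank it proves hardness from strong pseudorandom functions in $\mathsf{NC}^1$, and shows that unconditional hardness would imply $\mathsf P\ne\mathsf{NP}$.

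Two questions remain. Which assumption does the hardness actually need? And does it persist for simple architectures? The known hard teacher multiplies noncommuting hidden matrices, whereas common state space models use diagonal updates (Gu and Dao, 2023).

One reduction addresses both. It turns a chosen-prefix learner into a passive learner with advice. For such learners, three of the four access models for the growing-rank class coincide.

| | Teacher-generated prefixes | Chosen prefixes |
|---|---|---|
| **Probabilities, or repeated samples** | equivalent (Theorem 1) | equivalent (Theorem 1) |
| **Logits** | equivalent (Theorem 1) | polynomial time (GLS) |

### 1.1 Results and their scope

Section 2 defines the class $\mathcal C=(\mathcal C_{T,d})$ and the oracles. A class is *learnable* if TV error and failure probability $\varepsilon$ can be achieved in time $\mathrm{poly}(T,d,1/\varepsilon)$. It is *weakly learnable* if, for some constant $\gamma>0$, TV error at most $1-\gamma$ can be achieved with probability at least $\gamma$ in time $\mathrm{poly}(T,d)$. A *nonuniform* learner also receives polynomial-length advice that depends on the parameters but not on the teacher.

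**Theorem 1 (Equivalence of access models).** *Consider the following oracles:*

1. *next-bit samples at adaptively chosen prefixes;*
2. *independent teacher-generated strings annotated with logits, to inverse-polynomial additive error;*
3. *independent teacher-generated strings annotated with next-bit probabilities, to inverse-polynomial additive error.*

*If $\mathcal C$ is nonuniformly weakly learnable from one of them, then it is nonuniformly learnable from each of them.*

The theorem concerns the whole class. Its reductions increase the rank and the logit magnitude polynomially, so it does not compare the oracles at fixed rank or under a probability floor. It makes no claim about unannotated text.

Let $\mathcal D\subseteq\mathcal C$ consist of the diagonal recurrences with position-dependent gates in $[0,1]$. Let $\mathcal B\subseteq\mathcal D$ restrict the gates to $\{0,1\}$.

**Theorem 2 (Worst-case consequences).** *If $\mathcal C$ is nonuniformly weakly learnable from chosen-prefix samples, then Boolean formulas are PAC learnable from uniform random examples in nonuniform polynomial time. If $\mathcal B$ is nonuniformly weakly learnable from chosen-prefix samples, the same conclusion holds for decision trees.*

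The resulting learners make no membership queries and succeed on every target. The classical bound for decision trees is quasipolynomial (Ehrenfeucht and Haussler, 1989), and we know of no polynomial algorithm.

**Theorem 3 (Conditional obstruction for diagonal teachers).** *Assume that decisional learning with errors (LWE) is hard at every polynomial modulus-to-noise ratio, as stated in Section 7.2. Then no uniform learner weakly learns $\mathcal D$ from chosen-prefix samples.*

The teachers in Theorem 3 have bounded logits, but their readout weights may be exponentially large.

### 1.2 The assumption behind the conditional-sampling question

Problem 6.2 of Golowich et al. (2025) asks whether conditional samples can replace logit queries. Theorem 1 identifies this problem exactly for the bounded, binary, exact-rank class and nonuniform learners. Hardness of passive learning from soft labels is both necessary and sufficient for a negative answer. Removing the logits from the GLS theorem is also equivalent to removing its chosen prefixes.

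Theorem 2 contains the nonuniform form of Mausberg's obstruction, because a pseudorandom function in $\mathsf{NC}^1$ that is secure against circuits makes formulas hard to learn. Our premise needs neither a distribution over keys nor security against chosen inputs.

### 1.3 Relation to earlier work on removing queries

Angluin and Kharitonov (1991) neutralize membership queries by attaching signatures to examples. Their signatures come from an external example distribution. Our teacher generates its own examples, and would sign whatever prefix the learner submitted.

Ghazi et al. (2027) relate distillation from noisy servers to agnostic learning, and give a defense that uses a random oracle and a cache. Our teacher is stateless and must itself belong to the model class. Rege (2026) separates prefix control from richer observations in query complexity, on specially constructed families.

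The counter in Section 3 extends the mismatch counter of Mausberg (2026) from public copies to secret, real-valued steps. Testing one fresh output of the student follows that paper and Kearns et al. (1994). The tree in Section 4 is a variant of the construction of Goldreich et al. (1986). Its form, with separate keys at each level and public node values, comes from Damgård and Nielsen (2002); see also Maurer and Sjödin (2007). Blum et al. (1993) and Naor and Reingold (1999) derive pseudorandomness from average-case hardness of learning.

Our boosting step follows Impagliazzo (1995) and Trevisan et al. (2009), and the greedy choice of advice follows Fortnow and Santhanam (2011). The additional difficulty here is that the tasks are worst-case, real-valued, and only mildly hard, while all their intermediate outputs are visible.

Public preprocessing followed by a simple keyed function appears in the encoded-input pseudorandom functions of Boneh et al. (2018). The lattice functions of Boneh et al. (2013) have this form at superpolynomial modulus. Theorem 3 uses the rounding argument of Banerjee et al. (2012) at polynomial modulus. Shakerinava et al. (2026) study the limits of diagonal layers on noncommutative computations.

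## 2 Model and preliminary facts

Write $\bar b=2b-1$ for a bit $b$, and $\sigma(u)=(1+e^{-u})^{-1}$. A fully supported distribution $P$ on $\{0,1\}^T$ has centered logits defined by $P(1\mid h)=\sigma(2\ell_P(h))$. It belongs to $\mathcal C_{T,d}$ if $|\ell_P|\le T$ and, for every $t<T$, the matrix
$$\big(\ell_P(hf)\big)_{|h|=t,\ |f|<T-t}$$
has rank at most $d$. It belongs to $\mathcal D_{T,d}$ if $|\ell_P|\le T$ and
$$\ell_P(h)=\sum_{i=1}^d c_{|h|,i}\prod_{t\le |h|}a_{t,i}(h_t),\qquad c_{t,i}\in\mathbb R,\quad a_{t,i}(b)\in[0,1].$$
The class $\mathcal B_{T,d}$ requires $a_{t,i}(b)\in\{0,1\}$. Thus $\mathcal B_{T,d}\subseteq\mathcal D_{T,d}\subseteq\mathcal C_{T,d}$.

The chosen-prefix oracle receives $h$ and returns an independent bit from $P(\cdot\mid h)$. An annotated-text oracle receives a tolerance $\xi$ and returns a fresh $z\sim P$. For every $t$ it also returns a number within $\xi$ of $\ell_P(z_{<t})$, or of $P(1\mid z_{<t})$. The errors may be adversarial, and a call costs $T/\xi$ time. A student is a randomized program with no oracle access. A learner's time bound also bounds the student's length and worst-case generation time.

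Our constructions are indexed by an integer $\lambda$. We take it larger than a constant that depends only on the assumed learner and the stated polynomial bounds. *Exponentially small* means $2^{-\Omega(\lambda)}$. Biased coins are implemented from fair bits with exponentially small error.

The *cut rank* of $f:\{0,1\}^j\to\mathbb R$ is the largest rank of $(f(hh'))_{|h|=t,\,|h'|=j-t}$ over $t$. We also call it the *$\mathcal C$-size* of $f$. The *$\mathcal D$-size* is the least number of products $\prod_t a_t(h_t)$, with gates in $[0,1]$, whose span contains $f$. The *$\mathcal B$-size* uses gates in $\{0,1\}$. Throughout, $\mathcal K$ is one of $\mathcal B,\mathcal C,\mathcal D$.

**Lemma 4 (Closure).** *The $\mathcal K$-size is subadditive under linear combinations, and is at most four for a function of two coordinates. It does not increase on inserting unused coordinates or multiplying by one coordinate. If $|\ell_P|\le T$ and $\ell_P$ has size at most $r$ at each prefix length, then $P\in\mathcal K_{T,Tr}$.*

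*Proof.* Subadditivity is immediate, and a function of two bits is a combination of four indicators. For cut rank, the other two operations repeat or rescale rows or columns. For products, they insert the gate $1$ or replace $a(b)$ by $b\,a(b)$. For the last claim, concatenate the matrices, or the lists of products, over the $T$ lengths. ∎

**Lemma 5 (Nonlinear functions of repeated copies).** *Let $f:\{0,1\}^j\to[-1,1]$ have cut rank at most $r$. Given $h^1,\dots,h^k$, let $S$ be the average of independent signs with means $f(h^1),\dots,f(h^k)$. For any $\varphi:[-1,1]\to\mathbb R$, the function $F(h^1\cdots h^k)=\mathbb E\varphi(S)$ has magnitude at most $\sup|\varphi|$ and cut rank at most $(k+1)(r+1)$.*

*Proof.* The magnitude bound is immediate. The probability of exactly $i$ positive signs is the coefficient of $s^i$ in
$$\prod_{a=1}^k\left(\frac{1-f(h^a)}2+s\,\frac{1+f(h^a)}2\right).$$
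By interpolation, $F$ is a linear combination of this product at $k+1$ values of $s$. A cut splits at most one factor, so each product has cut rank at most $r+1$. ∎

For odd $k$, let $\mathrm{Maj}_k(u)$ be the expected majority of $k$ independent signs with mean $u$. This odd polynomial has degree $k$, is $k$-Lipschitz on $[-1,1]$, and is increasing and concave on $[0,1]$. Concavity and Hoeffding's inequality give
$$|\mathrm{Maj}_k(u)|\ge|u|,\qquad 1-|\mathrm{Maj}_k(u)|\le 2e^{-ku^2/2}.\tag{1}$$

## 3 A teacher that checks its own computation

A *scored program* with $n$ inputs and length $L$ is a list of *scores* $v_j:\{0,1\}^{j-1}\to[-1,1]$, for $n<j\le L$. Its *run* on $x$ is the string $\pi$ with
$$\pi_{1:n}=x,\qquad \pi_j=\mathbf 1\{v_j(\pi_{<j})>0\}.$$
The *magnitudes* of the run are $\nu_j=|v_j(\pi_{<j})|$, and its *slack* is $\sum_j(1-\nu_j)$. A Boolean gate is a $\pm1$-valued score depending on at most two earlier bits. It contributes no slack.

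Fix $T^*\ge5\lambda L$. The *guarded teacher* $G$ of the program has length $T^*$. For $n\le|h|<L$, its logit is
$$\ell_G(h)=\lambda\big(v_{|h|+1}(h)+2C(h)\big),\qquad C(h)=\sum_{n<i\le|h|}\big(1-\bar h_i\,v_i(h_{<i})\big).\tag{2}$$
All its other logits are zero.

**Lemma 6.** *Suppose every score has $\mathcal K$-size at most $r$, where $r\ge1$. Then $G\in\mathcal K_{T^*,\,2T^*Lr}$, and the following hold.*

1. *If $n\le|h|<L$ and $h$ is not a prefix of the run on $h_{1:n}$, then $G(1\mid h)\ge1-e^{-2\lambda}$.*
2. *The bits of a run, together with its magnitudes to within $\Delta$, determine every logit along it to within $T^*\Delta$.*
3. *If the run on $x$ has slack at most $1/4$, then $G$ continues $x$ with that run with probability at least $1-Le^{-\lambda}$.*

*Proof.* Each summand of $C$ lies in $[0,2]$, so $|\ell_G|\le5\lambda L$. Each logit combines at most $2L$ terms of the forms $1$, $v_i$, and $h_iv_i$. Lemma 4 gives membership.

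At the first position where $h$ leaves the run, $\bar h_iv_i(h_{<i})\le0$. Hence $C(h)\ge1$ and $\ell_G(h)\ge\lambda$, which proves the first claim. Along the run,
$$\ell_G(\pi_{<j})=\lambda\Big(\bar\pi_j\nu_j+2\sum_{n<i<j}(1-\nu_i)\Big).$$
This proves the second. If the slack is at most $1/4$, it gives $\bar\pi_j\ell_G(\pi_{<j})\ge\lambda/2$. A union bound proves the third. ∎

A learner can therefore choose the program's input, but it learns almost nothing by changing an intermediate value. The next construction makes the choice of input harmless too.

## 4 From a student to tests on single examples

In Sections 4 and 5, fix a weak chosen-prefix learner $\mathcal A$ for $\mathcal K$, with rational constant $\gamma$.

### 4.1 Tasks and a public tree

A *task* is a scored program with $n$ inputs whose mean slack on a uniform input is at most $1/(n\lambda^{10})$. Its *label* $y(x)\in\{-1,1\}$ is the last bit of the run, written as a sign.

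A *view at precision $\Delta$* is a string $w(x)$ from which a polynomial-time decoder recovers every bit of the run except the last. The decoder also recovers every magnitude, including the last, to within $\Delta$. In particular, the view determines $x$. An *example* is $(w(x),y(x))$ for uniform $x$.

A *family* is a set of tasks that share $n$, a length $L_0$, a bound $r$ on the $\mathcal K$-size of scores, and a decoder. The numbers $n,L_0,r$ are polynomially bounded in $\lambda$. Each task has a polynomial-length description from which $x\mapsto(w(x),y(x))$ is computable in polynomial time.

Set
$$\eta=\lambda^{-3},\qquad m=\lambda^4,\qquad N=mn.$$
Let $D<\lambda$ be a depth to be chosen shortly. A *slot* is a pair $(i,j)$ with $0\le i\le D$ and $1\le j\le2N$. Place a task from the family in each slot, and draw independent uniform masks $R_0,\dots,R_D\in\{0,1\}^N$.

Every node $u\in\{0,1\}^{\le D}$ has a state $X_u\in\{0,1\}^N$, read as $m$ blocks of $n$ bits. At a node of depth $i$, run the task in slot $(i,j)$ on each block. The parity of the $m$ last bits is bit $j$ of a string $Y_{u0}Y_{u1}\in\{0,1\}^{2N}$. The states are
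$$X_\varnothing=R_0,\qquad X_{ub}=Y_{ub}\oplus R_{|u|+1}.\tag{3}$$

The *tree program* takes a leaf $u\in\{0,1\}^D$ as input and carries out this computation along the path to $u$, including at $u$. Before each task it copies the relevant block, so that the task occupies consecutive positions. Boolean gates compute the parities, select the child, and add the hardwired masks. The layout is the same for all assignments of tasks.

For every $D<\lambda$, the program's length $L$ is at most a fixed polynomial $L_{\max}$. Put
$$T^*=5\lambda L_{\max},\qquad d^*=2T^*L_{\max}\max\{r,4\}.$$
The guarded teacher belongs to $\mathcal K_{T^*,d^*}$. Let $q$ be the time bound of $\mathcal A$ at these parameters. Now choose
$$D=\lceil\log_2(\lambda q)\rceil,\qquad \Delta=\frac1{\lambda qT^*}.\tag{4}$$
Since $q$ is polynomial, $D<\lambda$. From here on, views have this precision. It depends only on $\mathcal A,\lambda,n,L_0,r$.

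An *entry* consists of a node, a slot at its depth, and a block index. The number of entries, $M=2Nm(2^{D+1}-1)$, is polynomial. A *table* records the masks, and a view and label for every entry. It determines a run and approximate magnitudes for each leaf.

### 4.2 Hybrid tables and the sampler test

A *hypothesis* is a function $g$ from views to multiples of $2^{-\lambda}$ in $[-1,1]$. It is *diffuse* for a task if $\mathbb E_x|g(w(x))|\le1-\eta$. Give each slot $\kappa$ a hypothesis $g_\kappa$ that is diffuse for its task. A *simulated label* at input $x$ is an independent sign with mean $g_\kappa(w_\kappa(x))$.

Order the entries by increasing depth. Hybrid $e$ is the table obtained by using simulated labels at the first $e$ entries and true labels at the rest. States always follow (3), and views are always the true views of the resulting blocks.

The masks make each individual state uniform in every hybrid. Given blocks $x^1,\dots,x^m$, the product of $m$ simulated labels has mean $\beta=\prod_a g_\kappa(w_\kappa(x^a))$. Thus, at every node and slot,
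$$\mathbb E|\beta|\le(1-\eta)^m\le e^{-\lambda}.\tag{5}$$

The *sampler test* receives a table and runs $\mathcal A$. It answers a query $h$ with a fair bit if $|h|<D$ or $|h|\ge L$. Otherwise it reconstructs the run recorded for the leaf $h_{1:D}$. If $h$ leaves this run, it answers one. If $h$ follows the run, it samples using the approximate logit of Lemma 6.

The test then draws one string from the student. It accepts if the string begins with the recorded run of a leaf that began no queried prefix. Training and generation are each stopped after $q$ steps, and malformed outputs are rejected.

**Lemma 7.** *The sampler test accepts hybrid $0$ with probability at least $\gamma^2-o(1)$. It accepts hybrid $M$ with exponentially small probability.*

*Proof.* A path contains $2N(D+1)m\le2n\lambda^9$ task runs, each on a uniform block. In hybrid $0$ its expected slack is therefore at most $2/\lambda$. For given masks, let $b$ be the fraction of leaves with slack above $1/4$. Markov's inequality gives $\mathbb Eb\le8/\lambda$.

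Suppose first that the guarded teacher answers the queries. For any training transcript, Lemma 6 shows that the teacher gives the accepted strings mass at least $1-b-q2^{-D}-Le^{-\lambda}$. With probability at least $\gamma$, the student is within TV distance $1-\gamma$ of the teacher. Acceptance consequently has probability at least
$$\gamma\big(\gamma-b-q2^{-D}-Le^{-\lambda}\big).$$
The average over masks is $\gamma^2-o(1)$. By Lemma 6, each simulated reply is within TV distance $T^*\Delta$ of the teacher's, up to an exponentially small term. Coupling the $q$ replies costs $o(1)$.

In hybrid $M$, condition on everything except the labels at the leaves. By (5), all means $\beta$ have magnitude at most $1/2$, except with exponentially small probability. The labels at an unqueried leaf are independent of the training transcript and of the student's string. That string matches their $2N$ parities with probability at most $(3/4)^{2N}$. ∎

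### 4.3 Isolating one label

For a task, a hypothesis $g$, and a function $\phi$ from views to $\{-1,0,1\}$, define the *gain* of $\phi$ as
$$\mathbb E_x\big[\phi(w(x))\,\big(y(x)-g(w(x))\big)\big]\in[-2,2].$$
A *context* consists of an entry $e$ together with the tasks and hypotheses in all slots other than the slot of $e$. The remaining task and hypothesis are the *target*.

**Lemma 8 (Tests from a context).** *There is a randomized procedure that, from a context and a target, constructs a function $\phi$ from views to $\{-1,0,1\}$ with these properties.*

1. *The procedure takes polynomial time, given evaluations of the hypotheses. It uses the target task only through at most $M$ independent examples.*
2. *The function $\phi$ is specified by the context and a seed of $S_0=\mathrm{poly}(\lambda)$ bits. On a view with input $x$, it is computable in polynomial time from the seed, the context's tasks, and the context's values $g_\kappa(w_\kappa(x))$ at this same $x$. Neither polynomial depends on the hypotheses.*
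3. *For every assignment of tasks and diffuse hypotheses to all slots, the expected gain of $\phi$ on the target, averaged over $e$, is at least $\rho=\gamma^2/(2M)$.*

*Proof.* Let $e$ have depth $i$. In hybrids $e-1$ and $e$, all labels at smaller depths are simulated.

If $i\ge1$, modify the sampling at depth $i-1$ as follows. For each node and slot, prepare one vector of $m$ labels for each of the two parities. Obtain it by rejection sampling from the simulated law, using $\lambda$ trials and an arbitrary vector of the right parity on failure. Then choose the parity with a fair bit. This changes the law of the label vector by at most $2|\beta|+(3/4)^\lambda$ in TV. By (5), the total change in either hybrid is exponentially small.

The states at depth $i$ are now independent and uniform. They are also independent of the masks, the earlier states, and the prepared vectors. We may therefore draw these states first, and use (3) to select the prepared vectors. If $i=0$, we draw the root state and set $R_0$ equal to it.

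Leave the block of entry $e$ undetermined. Take every other block at depth $i$ from a fresh example of the target task, and fill in all entries on those blocks. The examples supply the views and true labels in the target slot. The context supplies those in the other slots.

The seed stores all data drawn so far. It also stores coins for the simulated labels on the undetermined block, coins for the sampler test, and a fair sign $c$.

To evaluate $\phi(w)$, put the input $x$ of $w$ in the undetermined block, and record $(w,c)$ at entry $e$. Select the prepared vectors, and fill in the other entries on this block from the context. Deeper levels use only the true example maps of the context's tasks. Return $c$ if the sampler test accepts the completed table, and zero otherwise. Malformed seeds or views give zero. This proves the first two claims.

Let $A(w,c)$ be the acceptance probability given $w$ and $c$. Over the seed, $\mathbb E\phi(w)=(A(w,1)-A(w,-1))/2$. The expected gain is thus the acceptance probability with a true label at $e$, minus that with a simulated label. Up to an exponentially small error, this is the difference between hybrids $e-1$ and $e$. Summing over $e$ and applying Lemma 7 gives at least $\gamma^2/2$. ∎

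## 5 Passive learning by boosting the tests

Lemma 8 guarantees progress on average over the slots, whereas a learner must make progress on its own target. Moreover, the tests depend on hypotheses which are themselves built from tests. We choose advice separately for each boosting round. The second property of Lemma 8 then prevents evaluation costs from multiplying.

**Theorem 9 (Transfer).** *Suppose $\mathcal K$ has a possibly nonuniform weak chosen-prefix learner. For every family with views at precision (4), there is a nonuniform polynomial-time algorithm with the following guarantee. Given independent examples of any task in the family, it returns a polynomial-time predictor of $y(x)$ from $w(x)$ with error at most $\lambda^{-3}$, except with exponentially small probability.*

### 5.1 Choosing the advice

Let $\tau$ be the largest power of two not exceeding $\min\{\eta,\rho/4\}/3$. Write $\mathrm{clip}_a$ for truncation to $[-a,a]$, and set $\mathrm{sign}(0)=1$. We define hypothesis sets $\mathcal G_j$ and context lists $\mathcal L_j$ for $0\le j\le\tau^{-2}$, starting from $\mathcal G_0=\{0\}$.

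Let $W_j$ be the set of pairs consisting of a task and a hypothesis in $\mathcal G_j$ that is diffuse for it. A context *covers* a pair if its test has expected gain at least $\rho/2$ with that pair as target.

Take any nonempty $W\subseteq W_j$. Fill all slots independently and uniformly from $W$, and choose $e$ uniformly. Lemma 8 gives expected gain at least $\rho$. Some fixed context therefore has average gain at least $\rho$ over targets in $W$. Gains are at most two, so this context covers at least a $\rho/4$ fraction of $W$.

Repeatedly removing covered pairs yields a list $\mathcal L_j$ that covers $W_j$, with
$$|\mathcal L_j|\le1+\frac4\rho\log(1+|W_j|).\tag{6}$$
Its contexts use only hypotheses from $\mathcal G_j$.

Define $\mathcal G_{j+1}$ to contain all functions $\mathrm{clip}_1(g+\tau\phi)$ with $g\in\mathcal G_j$. Here $\phi$ is either $-\mathrm{sign}(g)$ or the test given by a context in $\mathcal L_j$ and any seed.

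We claim that a member of $\mathcal G_j$ is specified by $j(S_0+\lambda)$ bits. If this holds for $j$, then (6) is at most a fixed polynomial, and hence below $2^{\lambda-1}$. The next update is then specified by a seed and $\lambda$ further bits. This proves the claim by induction. The advice consists of all the lists and any advice of $\mathcal A$, and has polynomial length.

To evaluate a hypothesis on a view with input $x$, first compute $g_\kappa(w_\kappa(x))$ for every pair in the advice, in order of increasing $j$. By Lemma 8, a hypothesis appearing in $\mathcal L_j$ needs only values from earlier lists at the same $x$. Each value is computed once and stored. The evaluation therefore takes polynomial time.

### 5.2 Algorithm and error bound

> **Algorithm 1** Passive learning of a task
>
> **Input:** examples of the task, and the lists $\mathcal L_j$.
>
> 1. Set $g=0$. Perform steps 2 to 4 for $j=0,\dots,\tau^{-2}$.
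> 2. Form the candidate $-\mathrm{sign}(g)$. For each context in $\mathcal L_j$, draw $\lceil8\lambda/\rho\rceil$ further candidates using Lemma 8.
> 3. Estimate every candidate's gain to within $\tau$ on fresh examples.
> 4. If some candidate $\phi$ has estimate at least $2\tau$, replace $g$ by $\mathrm{clip}_1(g+\tau\phi)$. Otherwise return $\mathrm{sign}(g)$.
> 5. If the loop ends without returning, return a constant.

*Proof of Theorem 9.* By Hoeffding's inequality, polynomially many examples make all estimates accurate except with exponentially small probability. Every update then has gain at least $\tau$, and so decreases $\mathbb E(y-g)^2$ by at least $\tau^2$. This potential starts at one, so the algorithm returns in step 4. In round $j$ its hypothesis belongs to $\mathcal G_j$.

Suppose $\mathrm{sign}(g)$ has error greater than $\eta$ in some round. If $g$ is not diffuse, then $-\mathrm{sign}(g)$ has gain
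$$\mathbb E|g|-1+2\Pr\{\mathrm{sign}(g)\ne y\}\ge\eta.$$
If $g$ is diffuse, some context covers the current pair. Each test drawn from that context has gain at least $\rho/4$ with probability at least $\rho/8$. One such test is drawn except with probability $e^{-\lambda}$.

In either case a candidate has gain at least $3\tau$, so the algorithm does not return in that round. A union bound over rounds completes the proof. ∎

## 6 Equivalence of the three oracles

We now express the next bit of an arbitrary teacher as a task. The inputs of the task are the coins used to sample the teacher's string. Soft labels let a passive learner reconstruct such coins.

### 6.1 Sampling with public coins

Fix $T,d,\varepsilon$, and let $\lambda$ exceed $T+d+1/\varepsilon$ by a sufficiently large constant.

Every $P\in\mathcal C_{T,d}$ has a representation
$$\ell_P(h)=e_1^{\top}A_{1,h_1}\cdots A_{t,h_t}c_t,\qquad t=|h|,$$
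where the $d\times d$ matrices have entries in $[-1,1]$ and $\|c_t\|_\infty\le T$ (Mausberg, 2026, Appendix F.1). Round all entries to $O(\lambda^2)$ bits. The resulting function $\ell$ is within $2^{-\lambda}$ of $\ell_P$. It has a polynomial-length description and cut rank at most $d$ at each length.

Approximate inversion of $\sigma$ gives a polynomial-size circuit that maps $\lambda$ fair bits $U$ to a threshold $\theta(U)$. The distribution function of $\theta$ is within an exponentially small amount of $a\mapsto\sigma(2a)$. We encode thresholds in fixed point, so that the value is affine in the digits and every digit string represents a number in $[-\lambda,\lambda]$.

For $x=(U_1,\dots,U_T)$, define successively
$$\mu_i=\ell(z_{<i})-\theta(U_i),\qquad z_i=\mathbf 1\{\mu_i>0\}.\tag{7}$$
For uniform $x$, the law of $z$ is exponentially close to $P$. Put $\alpha=\lambda^{-14}$. Since $a\mapsto\sigma(2a)$ is $\tfrac12$-Lipschitz,
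$$\Pr\{|\mu_i|<\alpha\}\le2\alpha.\tag{8}$$

For each $t\le T$, define a scored program with $n=T\lambda$ inputs. For $i=1,\dots,t$, it computes $\theta(U_i)$ by Boolean gates and writes $k$ copies of $(z_{<i},\theta(U_i))$. Here $k$ is the least odd integer above $8\lambda^3/\alpha^2$. Its next score is the function of Lemma 5 with $\varphi=\mathrm{sign}$ and $f=(\ell-\theta)/(2\lambda)$.

This score lies in $[-1,1]$ on all strings and has cut rank at most $(k+1)(d+3)$. Along the run it equals $\mathrm{Maj}_k(\mu_i/(2\lambda))$, so it writes $z_i$. By (1) and (8), the mean slack is at most
$$T(2\alpha+2e^{-\lambda})\le\frac1{n\lambda^{10}}.$$
The program is therefore a task with label $\bar z_t$.

Given $\Delta$ from (4), choose an inverse polynomial $\Delta'\le\Delta/(2k)$ such that $\alpha/\Delta'$ is an integer. Define
$$w(x)=(x,z_{<t},r_1,\dots,r_t),\qquad r_i=\min\big\{\alpha,\ \Delta'\lfloor|\mu_i|/\Delta'\rfloor\big\}.\tag{9}$$
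The string $w(x)$ determines the run before its last bit. Also, $\mathrm{Maj}_k(r_i/(2\lambda))$ approximates the magnitude of the step that writes $z_i$ to within $k\Delta'+2e^{-\lambda}\le\Delta$. For fixed $t$, these tasks form a family as $P$ varies.

**Lemma 10 (Examples from soft labels).** *Let $\xi\le1/10$ be an inverse polynomial. From one probability-annotated string of $P$ with tolerance $\xi$, one can produce in polynomial time a pair whose law is within TV distance $O(T\xi/\Delta')$ of an example $(w(x),\bar z_t)$.*

Appendix A.1 gives the proof. It resamples the coins conditionally on the observed string.

### 6.2 Removing logit annotations

**Lemma 11.** *If $\mathcal C$ is weakly learnable from logit-annotated text, then it is weakly learnable from probability-annotated text. This holds for both uniform and nonuniform learners.*

Appendix A.2 proves this by using Lemma 5 to clip the logits to the range that probabilities reveal.

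### 6.3 Completing the reduction

*Proof of Theorem 1.* Logit annotations give probability annotations, because $a\mapsto\sigma(2a)$ is Lipschitz. Chosen prefixes give them too: generate a string bit by bit and estimate each probability by repeated queries. Together with Lemma 11, this shows that weak learnability from any of the oracles gives a weak chosen-prefix learner. It also shows that it suffices to construct an accurate learner from probability annotations.

For each $t$, apply Theorem 9 to the family of Section 6.1. Supply its examples by Lemma 10. The total number of examples is polynomial and does not depend on $\xi$. An inverse-polynomial $\xi$ therefore makes the total coupling error at most $\varepsilon/2$. With probability at least $1-\varepsilon$, all $T$ predictors have error at most $\lambda^{-3}$.

The student draws a uniform $x$. For $t=1,\dots,T$, it emits the bit $\hat z_t$ predicted from
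$$(x,\hat z_{<t},\alpha,\dots,\alpha).$$
Compare this with (7) on the same $x$. Suppose every $|\mu_i|\ge\alpha$ and every predictor is correct on its true view. Induction on $t$ then gives $\hat z=z$. By (8), the student's TV error is at most
$$T\lambda^{-3}+2T\alpha+2^{-\Omega(\lambda)}\le\varepsilon.\qquad∎$$

## 7 Obstructions for formulas, trees, and diagonal teachers

### 7.1 Worst-case learning problems

*Proof of Theorem 2.* For a target with $n$ variables and $s$ leaves, let $\lambda$ exceed $n+s+1/\varepsilon$ by a sufficiently large constant.

A $\pm1$-valued decision tree is a signed sum of its $s$ leaf indicators. It therefore has $\mathcal B$-size at most $s$. Use it as the single score of a task, with view $x$. The slack is zero, and Theorem 9 applies with $\mathcal K=\mathcal B$.

For a formula over AND, OR, and NOT, the task first writes $s$ copies of $x$. Its last score is the formula's value, with leaf $i$ read from copy $i$. Under left-to-right short-circuit evaluation, the computation remaining at a cut is determined by the next leaf to inspect, or by the final value. The score thus has cut rank at most $s+2$. Again the view is $x$ and the slack is zero. Apply Theorem 9 with $\mathcal K=\mathcal C$. ∎

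### 7.2 The cryptographic premise and a diagonal task

We assume the following form of decisional LWE. For every constant $c$, there is an efficiently computable power-of-two modulus $H$ with $\lambda^c\le H\le\mathrm{poly}(\lambda)$, and a noise law on integers of magnitude at most $H/\lambda^c$, with this property. No uniform polynomial-time algorithm distinguishes independent samples
$$(\mathbf a,\ \langle\mathbf a,\mathbf s\rangle+\text{noise}\bmod H)$$
from uniform pairs with inverse-polynomial advantage for all large $\lambda$. Here the secret $\mathbf s$ and each $\mathbf a$ are uniform in $\mathbb Z_H^\lambda$. See Regev (2009) and Peikert et al. (2017) for the relation to worst-case lattice problems.

Let $n=\lambda^2$. Read $x$ as $\lambda$ integers of $\lambda$ bits, and reduce them modulo $H$ to obtain $\mathbf a$. Let $k$ be the least odd integer above $\lambda^{27}$, and put
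$$\Phi_{\mathbf s}(x)=\mathrm{Maj}_k\!\left(\sin\frac{2\pi(\langle\mathbf a,\mathbf s\rangle+1/2)}H\right).$$

**Lemma 12 (Nonnegative gates suffice).** *There is a score $v_{\mathbf s}$ within $2^{-\lambda}$ of $\Phi_{\mathbf s}$ everywhere whose $\mathcal D$-size is $O(kn)$, uniformly in $H$ and $\mathbf s$.*

The proof is in Appendix A.3. Since the size does not depend on $H$, we may choose the modulus after the learner's running time.

*Proof of Theorem 3.* Suppose $\mathcal D$ has a uniform weak learner. The bounds $n=\lambda^2$, $L_0=n+1$, and $r=O(kn)$ determine $\Delta$, $M$, and $\rho$. Choose the least integer $b$ with $2\pi k2^{-b}\le\Delta/2$. Then choose a constant $c\ge13$ such that $M2^b\lambda^{-c}=o(\rho)$, and take the corresponding $H$.

Except with probability $2^{-\lambda}$, the secret has an odd coordinate, and then $\langle\mathbf a,\mathbf s\rangle$ is uniform. The sine has magnitude below $\lambda^{-13}$ with probability $O(\lambda^{-13})$. By (1), the program with the single score $v_{\mathbf s}$ has mean slack $O(\lambda^{-13})$. It is therefore a task.

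Also by (1), $|\Phi_{\mathbf s}|\ge\sin(\pi/H)>2^{-\lambda}$. Hence the label is positive exactly when the top bit of $\langle\mathbf a,\mathbf s\rangle\bmod H$ is zero. Let the view consist of $x$ and the next $b$ bits of this residue. The magnitude of $\Phi_{\mathbf s}$ does not depend on the top bit, so this view has precision $\Delta$.

We distinguish LWE samples as follows. Convert each sample into an example by extending $\mathbf a$ to $x$ with fair bits and reading the top $b+1$ bits of the second coordinate. Choose a uniform entry $e$. Put tasks with independent known secrets in all slots other than its slot, and use the zero hypothesis in every slot. Construct $\phi$ by Lemma 8. On one further converted sample $(w,y)$, accept with probability $(1+y\phi(w))/2$.

For LWE samples, the noise changes the top $b+1$ bits with probability $O(2^b\lambda^{-c})$ per sample. Lemma 8 thus gives $\mathbb E[y\phi(w)]\ge\rho-o(\rho)$. For uniform samples, $y$ is independent of $w$ and $\phi$, so the expectation is zero. The algorithm is uniform and runs in polynomial time, and its advantage is inverse polynomial. This contradicts the assumption. ∎

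## 8 Consequences and remaining questions

For the growing-rank class and nonuniform learners, prefix control and logits improve on passive soft labels only in combination. The obstruction to chosen-prefix learning also needs very little hidden computation. In Theorem 3, each secret step is a function of one linear form, and all hidden updates commute. Sections 3 to 5 use the teacher class only through Lemma 4, so they apply to any architecture with those closure properties.

Several questions remain. Our advice is obtained by a covering argument over all teachers, and we do not know whether Theorem 1 holds for uniform learners. Extending the equivalence to unannotated text would require handling label noise, which repeated prefix queries remove. The scores of Lemma 5 need not be diagonal, so we do not prove the equivalence within $\mathcal D$. Finally, we do not know whether arbitrary one-way functions make the three equivalent problems hard.

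## A Deferred proofs for Sections 6 and 7

### A.1 Examples from soft labels

*Proof of Lemma 10.* Couple the observed string with the string $z$ of (7), at exponentially small cost. Write $\ell_i=\ell(z_{<i})$. Clip the $i$th annotation to $[\xi,1-\xi]$ and compute a rational logit $\hat\ell_i$ such that
$$|\sigma(2\hat\ell_i)-\sigma(2\ell_i)|\le4\xi,\qquad \sigma(2\hat\ell_i)\in[\xi/2,1-\xi/2].$$
Draw $U_i$ uniformly from
$$\hat S_i=\big\{U:\ \mathbf 1\{\hat\ell_i>\theta(U)\}=z_i\big\}.$$
Rejection sampling with $\lceil\lambda/\xi\rceil$ trials fails with exponentially small probability. Form the view (9) using $\hat\ell_i$ in place of $\ell_i$.

In the ideal experiment, given $z$, the coins are independent and uniform on the sets $S_i$ defined in the same way from $\ell_i$. Let $s_i$ be the measure of $S_i$. The sets $S_i$ and $\hat S_i$ are nested, and their measures differ by at most $5\xi$. Their uniform laws are therefore within TV distance $5\xi/s_i$. Since $s_i$ is the conditional probability of $z_i$, we have $\mathbb E[1/s_i]\le2$. All the coins can thus be coupled with failure probability at most $10T\xi$.

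With equal coins, the two values of $r_i$ differ only if $\theta(U_i)$ lies in the closed interval between $\ell_i-a$ and $\hat\ell_i-a$, for some multiple $a$ of $\Delta'$ in $[-\alpha,\alpha]$. For $|a|\le1$, the map $\sigma(2u)\mapsto\sigma(2(u-a))$ is $e^2$-Lipschitz. A disagreement therefore implies
$$\big|\sigma(2\theta(U_i))-\sigma(2(\ell_i-a))\big|\le4e^2\xi.$$
This event does not involve the annotations. In the ideal experiment $U_i$ is independent of $\ell_i$, so it has probability $O(\xi)$. Sum over $i$ and the $O(1/\Delta')$ values of $a$. ∎

### A.2 Clipping logits with repeated copies

*Proof of Lemma 11.* Let $\lambda$ exceed $T+d$ by a sufficiently large constant, and put $k=2\lambda^3$. Encode $z$ by writing, for each $t$, first $k$ copies of $z_{<t}$ and then $z_t$. Append fair bits to reach length $T'=k\lambda^2$.

For a level $3\le\Theta\le\lambda$, define a teacher $P'$ on strings of this length. A position that copies $z_i$ has logit $\lambda\bar z_i$, and padding has logit zero. The position of $z_t$ has the logit of Lemma 5, applied to the preceding copies, with $f=\ell_P/T$ and $\varphi(S)=\mathrm{clip}_\Theta(TS)$. By Lemmas 4 and 5, $P'\in\mathcal C_{T',d'}$ with $d'=T'(k+1)(d+1)$.

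Neither $T'$ nor $d'$ depends on $\Theta$. Let $q$ be the logit learner's time bound at these parameters, and set $\Theta=3+\lceil\log(\lambda^2q)\rceil$.

On consistent copies, the new logit is $\Psi(\ell_P(z_{<t}))$, where $\Psi(u)=\mathbb E\,\mathrm{clip}_\Theta(TS)$ and the signs have mean $u/T$. A monotone coupling shows that $\Psi$ is $1$-Lipschitz. We have $\mathbb E[TS]=u$, and Hoeffding's inequality gives $\Pr\{|TS-u|\ge1\}\le2e^{-\lambda}$. Consequently:

- If $|u|\le\Theta-1$, then $\Psi(u)$ is exponentially close to $u$.
- If $|u|\ge\Theta-1$, then $\mathrm{sign}(u)\Psi(u)\ge\Theta-3$.
- If $|u|\ge\Theta+1$, then $\Psi(u)$ is exponentially close to $\Theta\,\mathrm{sign}(u)$.

By the first two statements and a bitwise coupling, $P'$ is within TV distance
$$Te^{-2(\Theta-3)}+2^{-\Omega(\lambda)}\le\frac1{\lambda q}$$
of the encoding of $P$. By the third, $\Psi(u)$ is exponentially close to $\Psi(\mathrm{clip}_{\Theta+1}u)$. The clipped logit is an $O(e^{2\Theta})$-Lipschitz function of $\sigma(2u)$, and $e^{2\Theta}$ is polynomial. Probability annotations for $P$ at an inverse-polynomial tolerance therefore give logit annotations for the encoded string to within $1/q$.

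Run the logit learner on these encoded strings, and keep only the positions $z_1,\dots,z_T$ of its student's output. The success probability falls by at most $1/\lambda$, and the TV error rises by at most $1/\lambda$. For $\lambda\ge2/\gamma$, this is a weak learner with constant $\gamma/2$. ∎

### A.3 A periodic score from nonnegative gates

*Proof of Lemma 12.* Let $x_{ij}$ be the digit of weight $2^j$ in the $i$th integer, and put
$$\omega(x)=\frac1{2H}+\sum_{i,j}x_{ij}\,\frac{2^js_i\bmod H}{H}\in[0,n+1].$$
Then $\Phi_{\mathbf s}(x)=F(\omega(x))$, where $F(\omega)=\mathrm{Maj}_k(\sin2\pi\omega)$. This trigonometric polynomial has degree at most $k$, and its Fourier coefficients have modulus at most one.

Set $\zeta(x)=e^{-\omega(x)/(2n+2)}$, so that $|\zeta(x)-1|\le1/2$. Every nonnegative integer power of $\zeta(x)$ is a constant times a product with gates in $(0,1]$.

The function $\zeta\mapsto F(-(2n+2)\log\zeta)$ is analytic on the disk $|\zeta-1|<1$. Its modulus there is $e^{O(kn)}$, because $|\mathrm{Im}\log\zeta|<\pi/2$. Its Taylor coefficients at one are real, and Cauchy's estimate bounds them by $e^{O(kn)}$. Truncation at degree $O(kn)$ therefore has error at most $2^{-\lambda-1}$ when $|\zeta-1|\le1/2$. Dividing by $1+2^{-\lambda-1}$ gives a score with values in $[-1,1]$ and total error at most $2^{-\lambda}$. ∎
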